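\documentclass[aip,jmp]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\tr}[1]{\operatorname{Tr}\left[#1\right]}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\poly}{\operatorname{poly}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Bisection decoding beyond the quantum union bound with few adaptive rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A bisection decoder reads an $m$-bit message from one quantum state through $m$ ``yes-no'' tests. Rosati and Giovannetti proved that it succeeds if each test errs with probability $o(1/m^2)$, and the quantum union bound relaxes this to $o(1/m)$. We show that $o(1/L)$ suffices, where $L$ is the number of adaptive rounds in which the tests are arranged, provided that they can be called coherently and an $o(1)$ fraction of the rate is given up. For bounded $L$, any vanishing error is thus enough, and $O(m)$ calls are used. For non-adaptive tests we also treat constant errors: if the received state is concentrated where the averaged error observable is at most $p<1/2$, any fraction of the rate below $1-h(p)$ is recovered with $O(m)$ calls and arbitrarily small error. This fraction is optimal. So is the condition $o(1/L)$, for decoders making polynomially many calls, when the rounds have superlogarithmic length.
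\end{abstract}

\maketitle

\section{Introduction}

Classical messages can be sent reliably through a quantum channel at every rate below the Holevo information~\cite{holevo,sw}. The first proofs decode with one collective measurement. Later ones divide the task into ``yes-no'' tests, one for each codeword~\cite{glm,sen} or one for each message bit, as in polar coding~\cite{polar} and in the bisection protocol of Rosati and Giovannetti~\cite{RG}. The tests do not commute, and each can spoil the state for those that follow. Theorem~1 of Ref.~\onlinecite{RG} shows that $m$ bits are nevertheless recovered if every test has error $\epsilon=o(1/m^2)$.

Quantum union bounds~\cite{sen,wilde,gao,omw,ov} improve this condition to $\epsilon=o(1/m)$. To our knowledge, this is the weakest condition previously known to give an efficient block decoder from arbitrary bit tests and one received state. Recent decoders for low-density parity-check codes, for instance, first drive the bit error low enough for the union bound to apply~\cite{mprp}. For commuting tests much less is needed, because an outer code can correct the wrong answers.

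Without a limit on complexity, the theory of random access codes suggests that the same is true in general. If each bit can be read by a fixed test with error $\epsilon\le1/2$, the state carries at least $(1-h(\epsilon))m$ bits, $h$ being the binary entropy~\cite{nayak}. Lin and de Wolf~\cite{LdW} proved that some measurement then returns a string at expected distance at most $2\epsilon(1-\epsilon)m$ from the message. Their measurement is obtained from the pretty good measurement of the codeword states, with no bound on its complexity.

In this paper we build decoders that use only the given tests. Suppose that the tests form $L$ rounds, each test depending only on the bits of earlier rounds. We prove the following.
\begin{enumerate}
\item[i)] Giving up a fraction $O(h(\gamma))$ of the rate, one can decode with block error $O(L\epsilon/\gamma)$, up to an arbitrarily small additive term (Theorem~\ref{th1}). The constants are absolute. The sufficient condition of Ref.~\onlinecite{RG} therefore becomes $\epsilon=o(1/L)$.
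\item[ii)] For $L=1$ and large $m$, giving up a fraction $h(p)+\gamma$, with $p<1/2$, one can make the block error at most the probability that the averaged error observable exceeds $p$, plus an arbitrarily small constant (Theorem~\ref{th2}). This is the guarantee available for commuting tests. If check bits can be requested over a reliable side channel, the mean error alone gives Nayak's rate $1-h(\epsilon)$ in expectation (Corollary~\ref{cor2}).
\item[iii)] The fraction $h(p)$ cannot be lowered. The factor $L$ cannot be removed with polynomially many calls and vanishing rate loss, if the rounds have superlogarithmic length (Theorem~\ref{th3}).
\end{enumerate}
For bounded $L$ and fixed accuracy, our decoders make $O(m)$ calls, so the number of steps is still logarithmic in the number of codewords.

We stress the scope of these results. The tests must be available as unitaries that can be inverted and controlled, which Ref.~\onlinecite{RG} does not require. We do not construct efficient tests, and for $L=m$ we gain nothing over the union bound. Also, only one received state is used. With many independent codewords one could instead suppress the error of each step by multistage coding~\cite{imai}.

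The idea is to let the bits already decoded protect the state. Their tests define an energy, which is conserved while a further random set of bits is read. The bits that are still unknown are statistically interchangeable with the known ones, so they are protected too. Related forms of protection occur in the state repair of Chiesa, Ma, Spooner and Zhandry~\cite{cmsz}, where answers can be verified, and in recent work on shadow tomography~\cite{shadow}, which conserves a loss observable and has many copies at its disposal. We also use phase kickback~\cite{bv}, the replace-one argument of learning theory~\cite{be}, time-averaged operators as in Gibbs sampling~\cite{ckbg}, and concatenation~\cite{forney}.

Section~\ref{sec:prob} fixes the model and Sec.~\ref{sec:tools} collects the tools. Section~\ref{sec:prot} describes the protocol and proves the three theorems. Section~\ref{sec:con} concludes, and the appendices contain the remaining proofs.

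\section{The problem: decoding with unreliable tests}\label{sec:prob}

As in Ref.~\onlinecite{RG}, Alice uses a code of $2^m$ codewords of length $n$, with $m=nR$, drawn at random from an ensemble of Holevo information $\chi$. The codewords are labelled by $x\in\{0,1\}^m$, and Bob receives $\rho_x$. Our bounds will hold for each label and each state separately. Spaces are finite dimensional, logarithms are in base $2$, and $\{A>\lambda\}$ denotes a spectral projector of $A$.

A \emph{bisection scheme with $L$ rounds} divides $\{1,\dots,m\}$ into consecutive intervals $I_1,\dots,I_L$. For each $i\in I_r$ and each value $w$ of the bits in $I_1\cup\dots\cup I_{r-1}$, it specifies a POVM $\{E^w_{i,0},E^w_{i,1}\}$, the test for bit $i$. Every scheme of Ref.~\onlinecite{RG} has this form with $L=m$, once the null outcome is merged with outcome $0$. With $w$ the true prefix of $x$, we set
\begin{equation}
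Q_i^x=E^w_{i,1-x_i},\qquad
\bar Q_r^x=\frac1{|I_r|}\sum_{i\in I_r}Q_i^x,\qquad
\epsilon_r(x,\rho)=\tr{\rho\,\bar Q_r^x}.
\end{equation}
Thus $\bar Q_r^x$ is the averaged error observable of round $r$, and $\epsilon_r$ is the mean error of its tests on the undisturbed state.

Each test is supplied as a unitary $O_{i,w}$ on the received system and a work register. Starting that register in $\ket0$, applying $O_{i,w}$ and reading a designated part of the register realizes the POVM. A \emph{call} is one use of
\begin{equation}
O=\sum_{i,w}\ket{i,w}\bra{i,w}\otimes O_{i,w}
\end{equation}
or of its inverse, possibly controlled. Decoders act on the received system only through calls, and otherwise use one- and two-qubit gates. In gate counts we suppress polynomial factors in the size of the work register. Our decoders keep $w$ classical, so one call costs at most one controlled run of each test of the current round.

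Redundancy is described by a random linear \emph{check map} $\sigma:\{0,1\}^m\to\{0,1\}^s$, chosen independently of the states and the tests. Bob knows $\sigma$, the randomness that defines it, and $\sigma(x)$. We write $P_{err}(x,\rho)$ for the probability, including this randomness, that he fails to output $x$ from $\rho$.

No side channel is needed for this. Alice can restrict herself to a subcode $\{x:\sigma(x)=c\}$, which has at least $2^{m-s}$ elements if it is nonempty. Let $c$ be the image of a uniform label. A uniform element of the subcode is then again a uniform label, so some fixed $(\sigma,c)$ has average error at most $2^{-m}\sum_xP_{err}(x,\rho_x)$. Its rate is at least $R(1-s/m)$. This is the usual passage from compression with quantum side information~\cite{dw} to channel coding.

\section{Mathematical tools}\label{sec:tools}

The facts in this section are known. Lemmas~\ref{sim}--\ref{code} are derived in the form we need in Appendix~\ref{app:lem}. A circuit implements an isometry \emph{within} $\zeta$ if the two differ by at most $\zeta$ in operator norm, with additional ancillas starting in $\ket0$ and ideally returning to it.

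\subsection{Measurement Lemmas}

\begin{lemma}[Gao~\cite{gao}]\label{gao}
For projectors $\Pi_1,\dots,\Pi_J$ and a state $\rho$,
\begin{equation}
1-\tr{\Pi_J\cdots\Pi_1\rho\,\Pi_1\cdots\Pi_J}\le4\sum_{j=1}^J\tr{\rho(\mathbf1-\Pi_j)}.
\end{equation}
\end{lemma}

\begin{lemma}[Hamiltonian simulation]\label{sim}
Let $A$ be the average of a known list of operators $\sum_yc_yE^w_{i,y}$, with $c_y\in[0,1]$, each possibly tensored with a Pauli $Z$ on an ancilla. For $0<\zeta\le1/2$, the controlled unitary $e^{-itA}$ can be implemented within $\zeta$ by $O(|t|+\log(1/\zeta))$ calls. The number of other gates is polynomial in this number and in the size of the list.
\end{lemma}

\begin{lemma}[Square-root measurement]\label{root}
Let a unitary $U$ realize a POVM $\{A_y\}_{y\in\Y}$. The isometry $\sum_y\ket y\otimes A_y^{1/2}$ can be implemented within $\zeta$ by a circuit that does not depend on $U$, with $\poly(|\Y|/\zeta)$ gates and uses of $U$ and $U^\dagger$.
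\end{lemma}

\subsection{Classical checks}

\begin{lemma}[Expander codes]\label{code}
There is an absolute constant $C_0$ such that, for all integers $b,t\ge1$, some linear map $\tau$ on $\{0,1\}^b$ has at most $C_0\,t\log(2+b/t)$ output bits and allows every string $e$ of weight at most $t$ to be recovered from $\tau(e)$ in time $\poly(b)$.
\end{lemma}

\section{The guarded bisection protocol}\label{sec:prot}

\subsection{Description of the protocol}\label{sec:desc}

Bob treats the rounds in order. Consider a round with $\mu$ positions, and drop the superscripts $w$ and $x$. Suppose that he knows the bits in a set $S$ of $k$ positions of the round, and wants those in a disjoint set $T$ of $b$ positions. He prepares a pointer qubit in $\ket+$ for each $j\in T$ and applies $e^{-iG}$, where
\begin{equation}\label{G}
G=\frac\pi2\Big(\sum_{i\in S}Q_i+\sum_{j\in T}Z_j\otimes E_{j,1}\Big).
\end{equation}
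Pointer $j$ reads $0$ if it is found in $\ket+$, and $1$ if it is found in $\ket-$. We call this a \emph{guarded reading}, the first sum being the guard. Bob can form that sum because he knows $x_i$ for $i\in S$.

Fix $0<\gamma\le1/2$. The positions of each round are put in a uniformly random order. The first $\min(40,\mu)$ bits are read one at a time: Bob applies $O_{i,w}$, measures the answer and applies $O_{i,w}^\dagger$. The other bits are read in stages. Starting from $k_0=40$, and as long as $k_j<\mu$, define
\begin{equation}
b_j=\min\{\lfloor k_j/40\rfloor,\ \mu-k_j\},\qquad
k_{j+1}=k_j+b_j,\qquad
t_j=\lfloor\gamma\sqrt{k_j\mu}\rfloor .
\end{equation}
In stage $j$, the set $S$ consists of the first $k_j$ positions and $T$ of the next $b_j$. The check map contains $\tau(x_T)$, with $\tau$ given by Lemma~\ref{code} for $(b_j,t_j)$. If $t_j=0$, the stage has no checks. Bob then proceeds as follows.
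\begin{enumerate}
\item He performs the guarded reading coherently on fresh ancillas, using Lemma~\ref{sim}.
\item He reversibly corrects up to $t_j$ errors in the reading, using $\tau(x_T)$.
\item He measures only the corrected string, and undoes the first two steps.
\end{enumerate}
The raw reading may be very uncertain, and measuring it could destroy the state. Only the corrected string has to be nearly certain.

\subsection{Attainability of the Holevo bound via guarded bisection}

We first show that a guarded reading has an error rate of order $\epsilon$, however many bits it reads.

\begin{lemma}[Guarded reading]\label{guard}
Let $\epsilon=\mu^{-1}\sum_i\tr{\rho Q_i}$ be the mean error of a round. Let $(S,T)$ be a uniformly random pair of disjoint sets of sizes $k$ and $b\le k/40$. The guarded reading of $\rho$ has at most $5\epsilon b$ wrong bits in expectation.
\end{lemma}

\begin{proof}
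Let $\psi$ purify $\rho$. For $g\in\{0,\pm1\}^\mu$ put
\begin{equation}
\psi_g(t)=\exp\Big(-\frac{i\pi t}2\sum_ig_iQ_i\Big)\psi,\qquad0\le t\le1,
\end{equation}
and let $g^i$ be $g$ with the sign of its $i$-th entry reversed.

For $0\le l\le b$, let $\mathcal D_l$ be the uniform distribution on vectors $g$ with $l$ entries $-1$ and $k+b-l$ entries $+1$. Define $F_l^\pm(t)=\E\|Q_i^{1/2}\psi_g(t)\|^2$, where $g\sim\mathcal D_l$ and $i$ is uniform among the positions with $g_i=\pm1$. Set $F_0^-=0$, and let $F$ be the maximum of $F_l^+(t)$ over all $l$ and $t$.

Let $g\sim\mathcal D_l$ and let $i$ be a uniform position with $g_i=+1$. The generators for $g$ and $g^i$ differ by $\pi Q_i$. Duhamel's formula and $Q_i^2\le Q_i$ give
\[
\norm{\psi_{g^i}(t)-\psi_g(t)}\le\pi\int_0^t\|Q_i^{1/2}\psi_g(t')\|\,dt'.
\]
By Minkowski's inequality,
\begin{equation}\label{stable}
\E\norm{\psi_{g^i}(t)-\psi_g(t)}^2\le\pi^2F.
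\end{equation}
For $l<b$, the pair $(g^i,i)$ has exactly the distribution that defines $F^-_{l+1}$. The triangle inequality therefore yields
\begin{equation}\label{minus}
F^-_{l+1}(t)\le(1+\pi)^2F\le20F.
\end{equation}

The expectation of $\sum_ig_iQ_i$ in $\psi_g(t)$ does not depend on $t$. Averaging this conservation law over $\mathcal D_l$, we obtain
\begin{equation}
(k+b-l)F_l^+(t)-lF_l^-(t)=(k+b-2l)\,\epsilon.
\end{equation}
Since $l/(k+b-l)\le1/40$, Eq.~\eqref{minus} implies $F\le\epsilon+F/2$. Hence $F\le2\epsilon$.

We now turn to the pointers. Because $E_{j,1}=x_j\mathbf1+(-1)^{x_j}Q_j$, the operator $G$ is the sum of the commuting operators $\frac\pi2\sum_{j\in T}x_jZ_j$ and
\[
G'=\frac\pi2\Big(\sum_{i\in S}Q_i+\sum_{j\in T}(-1)^{x_j}Z_j\otimes Q_j\Big).
\]
Evolution under the first exchanges $\ket+$ and $\ket-$, up to a phase, exactly on the pointers with $x_j=1$. Pointer $j$ is thus wrong with the probability that it is in $\ket-$ after $e^{-iG'}$.

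In the eigenbasis of the $Z_j$, the unitary $e^{-iG'}$ produces the vectors $\psi_g(1)$, where $g$ is $+1$ on $S$, uniform in $\{\pm1\}$ on $T$, and zero elsewhere. The probability in question is therefore $\frac14\E\|\psi_g(1)-\psi_{g^j}(1)\|^2$, where we may set $g_j=+1$. Take $j$ uniform in $T$ and condition on the number $l$ of minus signs. By permutation symmetry, $(g,j)$ is then distributed as in Eq.~\eqref{stable}. The probability is at most $\pi^2F/4\le5\epsilon$.
\end{proof}

\begin{theorem}[Error of guarded bisection]\label{th1}
There is an absolute constant $C$ with the following property. Let $\gamma,\xi\in(0,1/2]$. For every bisection scheme on $m$ bits with $L$ rounds, the protocol of Sec.~\ref{sec:desc} uses at most $C\,h(\gamma)m$ check bits and satisfies, for all $x$ and $\rho$,
\begin{equation}\label{main}
P_{err}(x,\rho)\le\frac{161}\gamma\sum_{r=1}^L\epsilon_r(x,\rho)+\xi .
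\end{equation}
It makes $O\big(m+L\log(2m/L)\log(m/\xi)\big)$ calls and uses $\poly(m,\log(1/\xi))$ other gates.
\end{theorem}

\begin{proof}
Consider a round of length $\mu$, and put $u_j=\sqrt{k_j/\mu}<1$ for each of its stages. Between consecutive stages $k_{j+1}\ge\frac{81}{80}k_j$. There are therefore $O(\log\mu)$ stages, and
\begin{equation}\label{geo}
\sum_ju_j\le\frac1{1-\sqrt{80/81}}\le162,\qquad\sum_jk_j\le81\mu.
\end{equation}

\emph{Error.} Fix $x$ and the orderings. Every direct reading and every stage is a projective measurement on the system and its own ancillas. Define its success projector using the true values of all the earlier bits. Bob succeeds exactly when these projectors accept in succession. By Lemma~\ref{gao}, his error is at most four times the sum of their failure probabilities on the \emph{initial} state. We average this bound over the orderings.

In round $r$, the direct readings contribute at most $40\epsilon_r$ to the sum. Stage $j$ can fail only if its reading has at least $t_j+1$ errors. If $e^{-iG}$ is exact, Lemma~\ref{guard} and Markov's inequality bound the probability of this by
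\[
\frac{5\epsilon_rb_j}{t_j+1}\le\frac{\epsilon_r}{8\gamma}\,u_j .
\]
The round thus contributes at most $4(40+162/(8\gamma))\epsilon_r\le161\epsilon_r/\gamma$ to $P_{err}$. We implement each $e^{-iG}$ within $\xi/(8m)$. This changes each of at most $m$ failure probabilities by at most $\xi/(4m)$, which proves Eq.~\eqref{main}.

\emph{Check bits.} The function $t\log(2+b/t)$ increases in both variables, and $t_j\le\gamma\mu u_j$, $b_j\le\mu u_j$. Stage $j$ therefore uses at most $C_0\gamma\mu u_j\log(2+1/\gamma)$ checks. Since $\gamma\log(2+1/\gamma)\le2h(\gamma)$, Eq.~\eqref{geo} gives at most $324\,C_0h(\gamma)\mu$ checks for the round.

\emph{Calls.} By Lemma~\ref{sim}, stage $j$ makes $O(k_j+\log(m/\xi))$ calls. We sum using Eq.~\eqref{geo} and $\sum_r\log(2|I_r|)\le L\log(2m/L)$. The gate count follows from Lemmas~\ref{sim} and~\ref{code}.
\end{proof}

\begin{corollary}[Sufficient Condition]\label{cor1}
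Suppose that random codes of rate $R$ are equipped with bisection schemes having $L(n)$ rounds, and that each test has error at most $\epsilon(n)$ on average over the codes and labels. If
\begin{equation}\label{cond}
L(n)\,\epsilon(n)\longrightarrow0,
\end{equation}
then there are subcodes of rate at least $R-o(1)$ whose average error under guarded bisection tends to zero. The decoder makes $O(n\log n)$ calls, and $O(n)$ calls if $L\le n/\log^2n$.
\end{corollary}

\begin{proof}
For large $n$, take $\gamma=\max\{\sqrt{L\epsilon},1/n\}$ and $\xi=1/n$. Average Eq.~\eqref{main} over codes and labels, and fix a subcode as in Sec.~\ref{sec:prob}.
\end{proof}

Since $L\le m$, condition \eqref{cond} includes both that of Ref.~\onlinecite{RG} and that of the union bound. It can be met with $L=1$ at every rate below $\chi$, by coarse-graining a decoding POVM of Refs.~\onlinecite{holevo,sw} to each bit. Moreover, Eq.~\eqref{main} involves only averages over rounds. The Holevo bound is therefore still attained if these tests are perturbed by any $o(1)$ amount in norm, or if an unknown $o(1)$ fraction of them is replaced by arbitrary tests. In the unguarded protocol, a single such test can ruin all the later ones.

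\subsection{Tests with non-vanishing error}

We now take $L=1$ and determine the exact cost in rate. The tests may have any finite outcome set $\Y$. For each $i$ and $y\in\Y$, let $q_i(\cdot|y)$ be a probability distribution on $\{0,1\}$ with values at least $2^{-B}$. It represents Bob's belief about bit $i$ after outcome $y$, and need not be accurate. Define the surprisal observable
\begin{equation}
\Lambda_x=\frac1m\sum_{i=1}^m\sum_{y\in\Y}E_{i,y}\log\frac1{q_i(x_i|y)},\qquad0\le\Lambda_x\le B\mathbf1 .
\end{equation}

\begin{theorem}[Sharp rate for one round]\label{th2}
Let $\gamma,\xi\in(0,1/2]$. There is $K=\poly(B,|\Y|,1/\gamma,1/\xi)$ such that, for all $m\ge K$ and $\lambda\ge0$, some decoder with at most $(\lambda+\gamma)m$ check bits satisfies, for all $x$ and $\rho$,
\begin{equation}\label{sharp}
P_{err}(x,\rho)\le\tr{\rho\,\{\Lambda_x>\lambda\}}+\xi .
\end{equation}
It makes at most $Km$ calls and uses at most $2^K\poly(m)$ other gates.

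In particular, for ``yes-no'' tests and a fixed $p\in(0,1/2)$, at most $(h(p)+\gamma)m$ check bits give
\begin{equation}\label{hard}
P_{err}(x,\rho)\le\tr{\rho\,\{\bar Q_1^x>p\}}+\xi .
\end{equation}
\end{theorem}

The proof uses a few known bits, called \emph{pilots}, to read a short block without increasing the error rate of its tests. The following Lemma, proved in Appendix~\ref{app:block}, makes this precise.

\begin{lemma}[Block measurement]\label{block}
For every $b\ge1$ there are $k=\poly(b,|\Y|)$ and a measurement making $\poly(b,|\Y|)$ calls with the following property. It receives positions $i_1,\dots,i_b$ and $k$ pilot positions with their bits, and it outputs $y_1,\dots,y_b\in\Y$. If all these positions are independent and uniform, and the state is supported in $\{\Lambda_x\le\lambda\}$, then for $0<\beta\le1$
\begin{equation}
\Pr\Big[\frac1b\sum_{a=1}^b\log\frac1{q_{i_a}(x_{i_a}|y_a)}>\lambda+\beta\Big]\le\frac{25B^2}{\beta^2b}.
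\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th2}]
We may assume $\lambda<1$, since otherwise the checks can contain all of $x$. We construct new tests with small error and then apply Theorem~\ref{th1} to them. The integer $b$ is fixed below.

\emph{Inner checks.} Divide the positions at random into $\lfloor m/b\rfloor$ ordered blocks of size $b$ and a remainder. Independently, draw $k$ pilots as in Lemma~\ref{block}. The inner checks consist of the pilot bits, the bits of the remainder, and, for each block, the image of its bits under a uniformly random binary matrix with $\lceil(\lambda+\gamma/2)b\rceil$ rows.

\emph{New tests.} To test bit $i$, perform the block measurement on the block containing $i$. Form the list of strings $v\in\{0,1\}^b$ with
\[
\prod_aq_{i_a}(v_a|y_a)\ge2^{-(\lambda+\gamma/4)b}.
\]
These products sum to one over $v$, so the list has at most $2^{(\lambda+\gamma/4)b}$ elements. Take its first element that agrees with the checks of the block, or the zero string if there is none, and output the bit at position $i$. For a position in the remainder, output the known bit. Given the inner randomness and check values, this is a one-round scheme, and each call to it costs $\poly(b,|\Y|)$ original calls.

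Let $\psi$ be a unit vector in the range of $\Pi=\{\Lambda_x\le\lambda\}$, and let $m\ge b^2$. Then $b$ independent uniform positions are distinct with probability at least $1/2$. Lemma~\ref{block} with $\beta=\gamma/4$ shows that the true block is missing from the list with probability at most $800B^2/(\gamma^2b)$. The list does not depend on the random matrix, so a wrong element passes the checks with probability at most $2^{-\gamma b/4}\le4/(\gamma b)$. On average over the inner randomness, the new tests therefore have mean error on $\psi$ at most
\[
\delta=804B^2/(\gamma^2b).
\]

\emph{Outer checks.} Apply Theorem~\ref{th1} to the new tests with independent randomness, additive error $\xi^2/18$, and parameter $\gamma'=c\gamma^2$. The absolute constant $c$ is chosen so that $Ch(\gamma')\le\gamma/4$, using $h(u)\le2\sqrt u$. Choose a polynomially bounded $b\ge8/\gamma$ with $161\delta/\gamma'\le\xi^2/18$. The error on $\psi$ is then at most $\xi^2/9$. For $m\ge8(k+b)/\gamma$, the number of checks is at most
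\[
k+b+(\lambda+\gamma/2)m+m/b+\gamma m/4\le(\lambda+\gamma)m.
\]
The bound on calls follows from Theorem~\ref{th1}. The factor $2^K$ in the gate count covers the search through the list.

\emph{General states.} For fixed $x$ we have $P_{err}(x,\rho)=\tr{\rho\Gamma}$ for some $0\le\Gamma\le\mathbf1$, and we have shown that $\|\Gamma^{1/2}\Pi\|\le\xi/3$. Every unit vector $\psi$ thus satisfies
\[
\|\Gamma^{1/2}\psi\|^2\le\big(\xi/3+\norm{(\mathbf1-\Pi)\psi}\big)^2\le\norm{(\mathbf1-\Pi)\psi}^2+\xi .
\]
This proves Eq.~\eqref{sharp}. For Eq.~\eqref{hard}, take $q_i(y|y)=1-p$ and $\lambda=h(p)$, and note that
\begin{equation}\label{affine}
\Lambda_x=h(p)\mathbf1+(\bar Q_1^x-p\mathbf1)\log\frac{1-p}p .
\end{equation}
\end{proof}

The spectral distribution of $\Lambda_x$ can be replaced by its mean if the number of checks is allowed to vary.

\begin{corollary}[Variable number of checks]\label{cor2}
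In the setting of Theorem~\ref{th2}, let Alice send the check bits over a reliable side channel, and let Bob make one request after receiving some pilots. For $m\ge K'=\poly(B,|\Y|,1/\gamma,1/\xi)$, he can achieve $P_{err}(x,\rho)\le\xi$ with at most $K'm$ calls and at most $(\tr{\rho\Lambda_x}+\gamma)m$ check bits in expectation. For ``yes-no'' tests with mean error at most a fixed $\epsilon\in(0,1/2)$, the expected number is at most $(h(\epsilon)+\gamma)m$.
\end{corollary}

\begin{proof}
Put $\eta=\min\{\xi/4,\gamma/(16B)\}$. Phase estimation~\cite{cemm} of $W=e^{i\Lambda_x/B}$, with $\poly(B,1/\gamma,1/\eta)$ uses of $W$, gives a value $\hat\lambda\in[0,2B]$ such that $\nu\le\hat\lambda\le\nu+\gamma/4$ on an eigenvector of $\Lambda_x$ with eigenvalue $\nu$, except with probability $\eta$. Its Kraus operators are functions of $\Lambda_x$. Hence $\E\hat\lambda\le\tr{\rho\Lambda_x}+\gamma/4+2B\eta$, and the state that remains is found in $\{\Lambda_x>\hat\lambda\}$ with probability at most $\eta$.

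By Eq.~\eqref{hybrid} of Appendix~\ref{app:block} and Lemma~\ref{sim}, Bob can simulate this procedure within trace distance $\eta$, with numbers of pilots and calls polynomial in the parameters. For $m\ge K'$ there are at most $\gamma m/4$ pilots. He then announces $\hat\lambda$, and the parties apply Theorem~\ref{th2} with fresh randomness and parameters $(\hat\lambda,\gamma/4,\xi/2)$. The error is at most $2\eta+\xi/2\le\xi$. The expected number of checks per bit is at most $\tr{\rho\Lambda_x}+3\gamma/4+4B\eta\le\tr{\rho\Lambda_x}+\gamma$. The last claim follows from Eq.~\eqref{affine} with $p=\epsilon$.
\end{proof}

\subsection{Optimality}

The remaining limitations are already present for commuting tests. The examples below are general families $\{\rho_x\}$, as allowed in Theorems~\ref{th1} and~\ref{th2}, rather than random product codes.

\begin{theorem}\label{th3}
In both parts, let the label be uniform in an arbitrary set of at least $2^{m-s}$ strings.
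\begin{enumerate}
\item[i)] For integers $1\le t\le m$ and $\theta\in[0,1]$, there are a one-round scheme and states $\rho_x$, supported in $\{\bar Q_1^x\le t/m\}$ and with $\epsilon_1=\theta t/m$, for which every decoder has error at least $\theta\big(1-2^s/\binom mt\big)$.
\item[ii)] For $m=L\mu$ and $0\le\epsilon\le1/L$, there are a scheme with $L$ rounds of length $\mu$ and states $\rho_x$, with $\tr{\rho_xQ_i^x}\le\epsilon$ for all $i$ and $x$, for which every decoder making $\kappa$ calls has error at least
\begin{equation}
L\epsilon\Big[1-\frac{2s}m-\frac2\mu-(2\kappa+1)^2\,2^{-\mu/2}\Big].
\end{equation}
\end{enumerate}
\end{theorem}

Part i) with $\theta=1$ shows that $h(p)$ cannot be lowered in Theorem~\ref{th2}. With $t=\lfloor\gamma m\rfloor$, $\gamma$ fixed and $m$ large, it shows that the tradeoff between checks and error in Theorem~\ref{th1} is optimal up to constants. Part ii) gives error at least $(1-o(1))L\epsilon$ when $s=o(m)$, $\kappa=\poly(m)$ and $\mu/\log m\to\infty$. In that regime, condition \eqref{cond} cannot be weakened.

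\begin{proof}
\emph{Part i).} The system holds the classical string $x\oplus e$, and test $i$ reads its $i$-th bit. With probability $\theta$ the string $e$ is uniform among those of weight $t$, and otherwise it is zero. In the first case, each pair of label and received string has probability at most $2^{s-m}/\binom mt$. Summing over the $2^m$ received strings bounds the success probability by $2^s/\binom mt$.

\emph{Part ii).} The system is in the basis state $\ket{x,r}$, where each $r\in\{1,\dots,L\}$ has probability $\epsilon$ and otherwise $r=0$. The unitary $O_{i,w}$ adds $x_i$ to the answer qubit if $w$ is the true prefix and $i\notin I_r$, with $I_0=\emptyset$. In all other cases it does nothing. Each test has error at most $\epsilon$.

Fix $r\ge1$. Call $x$ \emph{heavy} if $x_{I_r}$ has conditional probability greater than $2^{-\mu/2}$ given the bits of the earlier rounds, and let $\pi_r$ be the probability of this event. Each prefix has fewer than $2^{\mu/2}$ heavy continuations. The conditional entropy of $x_{I_r}$ is therefore at most $1+\mu-\pi_r\mu/2$. These entropies sum to at least $m-s$, so
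\begin{equation}\label{heavy}
\frac1L\sum_r\pi_r\le\frac{2s}m+\frac2\mu .
\end{equation}

Now fix also the prefix, and use the hybrid argument of Ref.~\onlinecite{bbbv}. Consider a reference run of the purified decoder in which all calls to rounds $r,\dots,L$ do nothing. This run depends only on the prefix. Let $\alpha_j(v)$ be the norm of the component that, at call $j$, addresses a round after $r$ with $w_{I_r}=v$. Let $\alpha_0(v)$ be the norm of the final component whose output equals $v$ on $I_r$. For each $j$ we have $\sum_v\alpha_j(v)^2\le1$.

If $x_{I_r}=v$, the true calls differ from the reference calls only on the components measured by $\alpha_j(v)$. The success probability is then at most $\big(\alpha_0(v)+2\sum_{j=1}^\kappa\alpha_j(v)\big)^2$. By Minkowski's inequality, these bounds sum over $v$ to at most $(2\kappa+1)^2$. Labels that are not heavy thus contribute at most $(2\kappa+1)^22^{-\mu/2}$ to the success probability. Summing the errors over $r$ with weight $\epsilon$ and using Eq.~\eqref{heavy} proves the claim.
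\end{proof}

\section{Conclusions}\label{sec:con}

Given coherent access to the tests and a vanishing loss of rate, the accuracy needed for bisection decoding is set by the number of adaptive rounds rather than by the number of message bits. For a single round, non-commuting tests support the same asymptotic rate as commuting tests with the same bound on their error observable, and linearly many calls suffice. In both results, bits that Bob already knows protect those he has yet to read.

We have not tried to optimize the constants. It remains to be seen whether the random orderings can be replaced by a single explicit check map that works for all tests, and whether the guard can be realized without controlled access to them.

\appendix

\section{Proofs of Lemmas}\label{app:lem}

\begin{proof}[Proof of Lemma~\ref{sim}]
Prepare a uniform superposition over the list. Call the selected test, rotate a flag qubit so that it stays in $\ket0$ with amplitude $c_y$, apply the Pauli operator if there is one, and undo the call and the superposition. The block of this unitary in which all these ancillas are in $\ket0$ is $A$. Given such a unitary, $e^{-itA}$ can be implemented within $\zeta$ by $O(|t|+\log(1/\zeta))$ controlled uses of it and its inverse~\cite{lc,gslw}.
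\end{proof}

\begin{proof}[Proof of Lemma~\ref{root}]
Let $P$ project on the initial state of the work register and $P_y$ on outcome $y$. Write the singular value decomposition $P_yUP=\sum_as_a\ket{u_a}\bra{v_a}$, so that $\sum_as_a\ket{v_a}\bra{v_a}=A_y^{1/2}\otimes\ket0\bra0$.

Singular vector transformation~\cite{gslw} gives a circuit $U_y$, with $O(\delta^{-1}\log(1/\eta))$ uses of $U$, $U^\dagger$ and phases controlled by $P$ and $P_y$, whose compression to the singular vectors with $s_a\ge\delta$ is within $\eta$ of $\sum_{s_a\ge\delta}\ket{u_a}\bra{v_a}$. Since $U_y$ is unitary,
\[
\big\|U_y^\dagger P_yUP-A_y^{1/2}\otimes\ket0\bra0\big\|\le\sqrt{2\eta}+2\delta .
\]
Apply $U$, copy $y$ coherently, and apply $U_y^\dagger$. The total error is at most $\sqrt{|\Y|}(\sqrt{2\eta}+2\delta)$, which is at most $\zeta$ for inverse polynomial $\eta$ and $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{code}]
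We follow Sipser and Spielman~\cite{ss}. If $2t>b$, take the identity map. Otherwise let $d=4\lceil\log(2eb/t)\rceil$ and form $d$ groups of $64t$ parity checks. Put each variable in one uniformly random check of each group.

A set of $u\le2t$ variables meets at most $3ud/4$ checks only if at least $ud/4$ of its $ud$ choices repeat an earlier one. This has probability at most $2^{ud}(u/64t)^{ud/4}=(u/4t)^{ud/4}$. Multiplying by $\binom bu\le(eb/u)^u$ gives at most $4^{-u}$, and these terms sum to less than one. We may therefore fix the checks so that every set of $1\le u\le2t$ variables meets more than $3ud/4$ of them. More than $ud/2$ checks then meet the set exactly once.

To decode, repeatedly flip a variable that lies in more than $d/2$ violated checks. Such a variable exists whenever the residual error has weight between $1$ and $2t$. The number of violated checks starts at no more than $td$ and decreases with each flip. The residual weight can never reach $2t$, since more than $td$ checks would then be violated. The procedure thus removes the error in at most $td$ flips.
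\end{proof}

\section{Derivation of the block measurement}\label{app:block}

Here we prove Lemma~\ref{block}. Note that $B\ge1$, and put
\[
\ell_i(y)=\frac1B\log\frac1{q_i(x_i|y)}\in[0,1],\qquad
H_i=\sum_y\ell_i(y)E_{i,y},\qquad
H=\frac1m\sum_iH_i=\frac{\Lambda_x}B .
\]
We first analyze an ideal measurement that uses $W=e^{iH}$, and then replace $W$ with the help of the pilots.

\emph{One ideal step.} Let $D=|\Y|b^3$ and define the time-averaged POVMs
\begin{equation}
\tilde E_{i,y}=\frac1D\sum_{d=0}^{D-1}W^{-d}E_{i,y}W^d .
\end{equation}
Their square-root measurement at a uniform position is described by the isometry
\[
V=m^{-1/2}\sum_{i,y}\ket{i,y}\otimes\tilde E_{i,y}^{1/2}.
\]
Let $\ell$ be the observable on the record with value $\ell_i(y)$ on $\ket{i,y}$. Since $W$ commutes with $H$,
\begin{equation}\label{unbiased}
V^\dagger\ell V=H .
\end{equation}
By telescoping, $\|W^{-1}\tilde E_{i,y}W-\tilde E_{i,y}\|\le1/D$. The inequality $\|\sqrt X-\sqrt Y\|\le\|X-Y\|^{1/2}$ for positive operators~\cite{bhatia} then gives $\norm{WV-VW}\le\sqrt{|\Y|/D}=b^{-3/2}$.

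The operator $A=e^{-i/2}W-\mathbf1$ has norm at most $1/2$, and $H=\frac12\mathbf1-i\ln(\mathbf1+A)$. Expanding the logarithm and using $\norm{A^jV-VA^j}\le j2^{1-j}\norm{AV-VA}$, we find
\begin{equation}\label{comm}
\norm{HV-VH}\le2b^{-3/2}.
\end{equation}

\emph{The ideal block.} Let $\mathbf V=V_b\cdots V_1$, where each step has its own record, and write $V_{<a}$ and $V_{>a}$ for the partial products. Let $\ell^{(a)}$ act on record $a$, and let $\bar\ell=b^{-1}\sum_a\ell^{(a)}$. Then
\[
\ell^{(a)}\mathbf V-\mathbf VH=\Delta_a+V_{>a}V_a(HV_{<a}-V_{<a}H),\qquad
\Delta_a=V_{>a}(\ell^{(a)}V_a-V_aH)V_{<a}.
\]
By Eq.~\eqref{comm}, the second term has norm at most $2(a-1)b^{-3/2}$. By Eq.~\eqref{unbiased}, $\ell V-VH=(\mathbf1-VV^\dagger)\ell V$. This operator has norm at most one and is annihilated by $V^\dagger$. Hence $\norm{\Delta_a}\le1$, and $\Delta_a^\dagger\Delta_{a'}=0$ for $a<a'$. It follows that $\norm{\sum_a\Delta_a}\le\sqrt b$ and
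\begin{equation}\label{inter}
\norm{\bar\ell\,\mathbf V-\mathbf VH}\le2b^{-1/2}.
\end{equation}

We now argue as in the Davis--Kahan theorem~\cite{dk}. Let $X=\{\bar\ell>(\lambda+\beta)/B\}\,\mathbf V\,\{H\le\lambda/B\}$. Then $\|\bar\ell X\|\ge(\lambda+\beta)\norm X/B$ and $\norm{XH}\le\lambda\norm X/B$, while $\|\bar\ell X-XH\|\le2b^{-1/2}$ by Eq.~\eqref{inter}. Therefore
\begin{equation}\label{ideal}
\norm X\le\frac{2B}{\beta\sqrt b}.
\end{equation}
This bounds the amplitude of the event in Lemma~\ref{block} for the ideal measurement.

\emph{Implementation.} The POVM $\{\tilde E_{i,y}\}_y$ is realized by preparing a uniform superposition of $d$, applying $W^d$ and calling test $i$. Apply Lemma~\ref{root} with precision $b^{-3/2}$ to each step. For given positions, this implements the ideal measurement within $b^{-1/2}$, using at most $\kappa=\poly(b,|\Y|)$ calls and controlled applications of $W^{\pm1}$.

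For independent uniform pilots $p_1,\dots,p_k$, define $\hat H=k^{-1}\sum_aH_{p_a}$ and $\hat W=e^{i\hat H}$. These operators depend on $x$ only through the pilot bits. If the unit vector $\phi$ does not depend on the pilots, the vectors $(H_{p_a}-H)\phi$ are independent, have mean zero and have norm at most one. Hence $\E\|(\hat H-H)\phi\|^2\le1/k$. Duhamel's formula, with $\hat H-H$ acting on $e^{\pm itH}\phi$, gives $\E\|(\hat W^{\pm1}-W^{\pm1})\phi\|^2\le1/k$.

Consider any circuit with $\kappa$ controlled uses of $W^{\pm1}$, whose input and other gates do not depend on the pilots. Let $\Psi$ be its final vector, and $\hat\Psi$ the final vector when $\hat W$ replaces $W$. Telescope the difference so that each $\hat W^{\pm1}-W^{\pm1}$ acts on a vector of the run with $W$. These vectors do not depend on the pilots, so
\begin{equation}\label{hybrid}
\big(\E\|\hat\Psi-\Psi\|^2\big)^{1/2}\le\kappa/\sqrt k .
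\end{equation}
We take $k=\kappa^2b$, and implement each use of $\hat W^{\pm1}$ within $1/(\kappa\sqrt b)$ by Lemma~\ref{sim}.

Each of the three approximations changes the final vector by at most $b^{-1/2}$ in root mean square. By Eq.~\eqref{ideal}, the event in Lemma~\ref{block} has probability at most $(2B/\beta+3)^2/b\le25B^2/(\beta^2b)$. \qed

\end{document}
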